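# The Degree of the Sauer-Shelah Lemma for Large Margin Multi-Category Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The VC theory of large margin $Q$-category classifiers uses two margin operators. Its Sauer-Shelah lemma bounds the covering numbers of $\Delta^*\mathcal G$ on $n$ points by means of the margin Natarajan dimension of $\Delta\mathcal G$. We ask how fast these numbers can grow when the dimension is at most $d$ at every scale. For real-valued functions, and for functions with $Q$ values, the answer is a polynomial of degree $d$ in $n$, with a coefficient polynomial in $Q$. Neither property survives the unification of the two theories.

When $Q$ and $n$ are polynomially related, the metric entropy can be of order $d\log n\log Q$. The quasi-polynomial bound of Guermeur (2007) is then optimal up to a constant in the exponent, and no change of scale improves it. When $Q$ is fixed, on the contrary, the growth is polynomial of degree at most $2d$, whatever the value of $Q$. This degree cannot be lowered to $d$: it is at least $3d/2$ with three categories and at least $5d/3$ with five. For $d=1$, its supremum over $Q$ is exactly the exponent of an extremal problem of Fischer and Matoušek.

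**Keywords:** multi-class discriminant analysis, margin operators, margin Natarajan dimension, covering numbers, generalized Sauer-Shelah lemmas

## 1. Introduction

A Sauer-Shelah lemma converts a combinatorial dimension into a bound on the number of behaviours of a class on $n$ points. A class of functions with $Q$ values and Natarajan dimension $d$ has at most $(nQ^2)^d$ behaviours (Natarajan, 1989; Haussler and Long, 1995). A class of functions into $[-M,M]$ whose fat-shattering dimension is at most $d$ at every scale has $O(nM/\varepsilon)^d$ behaviours at precision $\varepsilon$ (see Anthony and Bartlett, 1999, Chapters 11 and 12). Guermeur (2007) merged the two settings into a theory of classifiers with values in $\mathbb R^Q$. His lemma extends that of Alon et al. (1997), and bounds the metric entropy by a multiple of $d\log^2(nQM/\varepsilon)$.

In the bi-class case, the square of the logarithm is a matter of scale. Rudelson and Vershynin (2006) brought the exponent arbitrarily close to 1 by measuring the dimension at a smaller scale. Aiyer et al. (2026) showed that the exponent 2 is needed at radii close to the critical one, while the entropy is $O(\log n)$ at larger radii. Further multi-class upper bounds are due to Guermeur (2017), Musayeva et al. (2019) and, for the $\gamma$-$\Psi$-dimensions, Guermeur (2020).

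The multi-class lemma has a second feature, which has no bi-class counterpart: its two sides involve different margin operators. To our knowledge, the cost of this change of operator has not been investigated. We isolate it by assuming that the dimension is at most $d$ at *every* scale. One would then expect a bound $(nQM/\varepsilon)^{O(d)}$, of degree $d$ in $n$. Table 1 shows what happens instead, for a fixed ratio $M/\varepsilon$.

| Regime | Largest covering number | Statement |
|---|---|---|
| $Q$, $n$ and $n/d$ polynomially related | $n^{\Theta(d\log Q)}$ | Corollary 11 |
| $Q$ and $d$ fixed, $n\to\infty$ | $O(n^{2d})$ | Theorem 13 |
| same, $Q\ge3$ | degree at least $3d/2$ | Theorem 16 |
| same, $Q\ge5$ | degree at least $5d/3$ | Theorem 16 |

Table 1: Summary of the results.

Section 2 sets the framework, and Section 3 translates the problem into a question about words. Section 4 treats the case of many categories. Section 5 establishes the polynomial bound, and Section 6 bounds its degree from below. Section 7 lists what remains open.

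## 2. Margin Operators and Capacity Measures

This section recalls the definitions of Guermeur (2007) and the two Sauer-Shelah lemmas that we use. We write $[m]=\{1,\dots,m\}$. Throughout, $Q\ge3$ and $d\ge1$ are integers.

### 2.1 Definitions

Let $\mathcal G$ be a class of functions $g=(g_k)_{k\in[Q]}$ from a set $\mathcal X$ into $[-M,M]^Q$, with $\sum_kg_k=0$.

**Definition 1 (Margin operators)** *For $g\in\mathcal G$ and $k\in[Q]$,*
$$\Delta g_k=\frac12\Big(g_k-\max_{l\ne k}g_l\Big),\qquad \Delta^*g_k=\max\Big(\Delta g_k,\,-\max_l\Delta g_l\Big).$$

Thus $\Delta^*g(x)$ records only the winning category and its margin, whereas $\Delta g(x)$ also identifies the runner-up. Let $g_k^+=\max(\Delta g_k,0)$. At each point, at most one of the $g_k^+$ is nonzero, and $\Delta^*g_k=g_k^+-\sum_{l\ne k}g_l^+$. Hence
$$\|\Delta^*g(x)-\Delta^*g'(x)\|_\infty\le\sum_{k=1}^Q\big|g_k^+(x)-g_k'^{+}(x)\big|,\tag{1}$$
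and the sum has at most two nonzero terms.

**Definition 2 (Margin Natarajan dimension)** *Let $\gamma>0$. Distinct points $x_1,\dots,x_m$ are $\gamma$-N-shattered by $\Delta\mathcal G$ if there are categories $k_i\ne l_i$ and real numbers $b_i$ such that, for every $y\in\{-1,1\}^m$, some $g\in\mathcal G$ satisfies, for all $i$,*
$$\Delta g_{k_i}(x_i)-b_i\ge\gamma\ \text{ if }y_i=1,\qquad \Delta g_{l_i}(x_i)+b_i\ge\gamma\ \text{ if }y_i=-1.$$
*The supremum of such $m$ is $\text{N-dim}(\Delta\mathcal G,\gamma)$. We set $\text{N-dim}(\Delta\mathcal G)=\sup_{\gamma>0}\text{N-dim}(\Delta\mathcal G,\gamma)$.*

**Definition 3 (Covering numbers and degree)** *For $x^n\in\mathcal X^n$, let $d_{x^n}(f,f')=\max_i\|f(x_i)-f'(x_i)\|_\infty$. The covering number $\mathcal N(\varepsilon,\Delta^*\mathcal G,n)$ is the maximum over $x^n$ of the least number of open $d_{x^n}$-balls of radius $\varepsilon$, centered in $\Delta^*\mathcal G$, that cover $\Delta^*\mathcal G$.*

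*For fixed $M$ and $\varepsilon\in(0,M/4]$, let $\Pi(n,Q,d)$ be the supremum of this number over all $\mathcal X$ and all $\mathcal G$ with $\text{N-dim}(\Delta\mathcal G)\le d$. The degree is*
$$\kappa(Q,d)=\limsup_{n\to\infty}\frac{\ln\Pi(n,Q,d)}{\ln n}.$$

### 2.2 Two Known Lemmas

**Lemma 4 (Guermeur, 2007, Lemma 39)** *If $\varepsilon\in(0,M]$ and $\text{N-dim}(\Delta\mathcal G,\varepsilon/6)\le d\le n$, then, with $t=\lfloor3M/\varepsilon\rfloor$,*
$$\mathcal N(\varepsilon,\Delta^*\mathcal G,n)<2\big(nQ^2(Q-1)t^2\big)^{\left\lceil d\log_2\left(en\binom Q2(2t-1)/d\right)\right\rceil}.$$

We only need the consequence
$$\log_2\mathcal N(\varepsilon,\Delta^*\mathcal G,n)\le3d\log_2^2\big(nQ^3(3M/\varepsilon)^2\big).\tag{2}$$

A set $H\subset[N]^p$ *N-shatters* $I\subset[p]$ if its projection on $I$ contains a product $\prod_{i\in I}\{a_i,b_i\}$ with $a_i\ne b_i$ for all $i$. Its Natarajan dimension is the largest size of such an $I$. Let $\mathrm{Nat}(p,N,d)$ be the largest size of a subset of $[N]^p$ of Natarajan dimension at most $d$. It is nondecreasing in $p$ and $N$.

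**Lemma 5 (Natarajan, 1989; Haussler and Long, 1995)**
$$\mathrm{Nat}(p,N,d)\le\sum_{i=0}^d\binom pi\binom N2^i\le(pN^2)^d.$$

## 3. Relating Margin Classifiers and Anchored Words

The asymmetry between the two operators has a simple discrete model. The letter 0 stands for a large margin, and any other letter names the competitor responsible for a small one. The dimension sees the letters, whereas the covering number only sees which of them are zero.

### 3.1 Anchored Dimension

**Definition 6** *Let $W$ be a finite set and $U\subset\{0,1,\dots,q\}^W$ a nonempty set of words. The support of $u\in U$ is the vector $(\mathbb 1_{\{u(w)\ne0\}})_{w\in W}$, and $S(U)$ is the set of all supports. A set $A\subset W$ is anchor-shattered if there are letters $\lambda_w\in[q]$ such that the projection of $U$ on $A$ contains $\prod_{w\in A}\{0,\lambda_w\}$. The largest size of such a set is $\text{A-dim}(U)$.*

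Let $U^d$ be the set of concatenations of $d$ words of $U$, written on $d$ disjoint copies of $W$. An anchor-shattered set meets each copy in an anchor-shattered set. Therefore
$$\text{A-dim}(U^d)\le d\cdot\text{A-dim}(U),\qquad|S(U^d)|=|S(U)|^d.\tag{3}$$

### 3.2 From Words to Classifiers

**Lemma 7** *Let $U\subset\{0,\dots,q\}^W$, $Q\ge q+1$ and $n\ge|W|$. There is a class $\mathcal G$ of functions from $W$ into $[-M,M]^Q$ such that $\text{N-dim}(\Delta\mathcal G)\le\text{A-dim}(U)$ and $\mathcal N(\varepsilon,\Delta^*\mathcal G,n)\ge|S(U)|$ for all $\varepsilon\le M/4$.*

**Proof** Let $(e_k)$ be the canonical basis of $\mathbb R^Q$. For $u\in U$, take the vector $Me_Q$ if $u(w)=0$, and $M(e_Q+e_l)$ if $u(w)=l\ne0$. Subtracting the mean of the coordinates defines $g^u(w)$. Let $\mathcal G=\{g^u:u\in U\}$.

If $u(w)=0$, then $\Delta g^u_Q(w)=M/2$. If $u(w)=l\neq0$, then $\Delta g^u_Q(w)=\Delta g^u_l(w)=0$. In both cases, all the other components of $\Delta g^u(w)$ equal $-M/2$. In particular, $\Delta^*g^u_Q(w)$ is $M/2$ in the first case and 0 in the second. Words with different supports thus give functions at distance at least $M/2$, and no open ball of radius $M/4$ contains two of them.

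Consider now a $\gamma$-N-shattered set, with witness $(k,l,b)$ at the point $w$. Replacing it by $(l,k,-b)$ if necessary, we may assume $b\ge0$. The inequality $\Delta g^u_k(w)\ge b+\gamma>0$ forces $k=Q$, $u(w)=0$ and $b<M/2$. The inequality $\Delta g^u_l(w)\ge\gamma-b>-M/2$, where $l\ne Q$, then forces $u(w)=l$. The set is therefore anchor-shattered. ■

### 3.3 From Classifiers to Words

For $g\in\mathcal G$ and $(x,k,t)\in\mathcal X\times[Q]\times(0,\infty)$, set $u_g(x,k,t)=0$ if $\Delta g_k(x)>t$. Otherwise, let $u_g(x,k,t)$ be the smallest index maximizing $g_l(x)$ over $l\ne k$.

**Lemma 8** *Let $\eta>0$, let $\mathcal G_0\subset\mathcal G$ be nonempty, and let $W$ be a finite set of triples. Suppose that $t\ge\eta$ and $|\Delta g_k(x)-t|\ge\eta$ for all $(x,k,t)\in W$ and $g\in\mathcal G_0$. Then $U=\{u_g|_W:g\in\mathcal G_0\}$ satisfies $\text{A-dim}(U)\le\text{N-dim}(\Delta\mathcal G,\eta)$.*

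**Proof** If $u_g(x,k,t)=0$, then $\Delta g_k(x)-t\ge\eta$. Suppose that $u_g(x,k,t)=l\ne0$, so that $\Delta g_k(x)\le t-\eta$. If $\Delta g_k(x)\ge0$, then $\Delta g_l(x)=-\Delta g_k(x)\ge\eta-t$. Otherwise $g_l(x)$ is the highest output, and $\Delta g_l(x)\ge0\ge\eta-t$. In both cases, $\Delta g_l(x)+t\ge\eta$.

Two triples $(x,k,t)$ and $(x,k',t')$ with the same $x$ cannot belong to one anchor-shattered set. Indeed, if $k\ne k'$, no word vanishes on both. If $k=k'$ and $t<t'$, a word vanishing on the second vanishes on the first. The points $x$ of an anchor-shattered set are thus distinct, and they are $\eta$-N-shattered with witnesses $(k,\lambda_{(x,k,t)},t)$. ■

## 4. Many Categories: Both Logarithms Are Necessary

We construct words of anchored dimension at most one with quasi-polynomially many supports.

### 4.1 Main Construction

The coordinates are arranged in rows, and a word has one zero in each row. Each nonzero letter discloses a few bits about every other row. The number of bits disclosed is governed by a device taken from the unambiguous DNFs of Pabbaraju (2026): two parties each reveal a prefix whose length is a first hitting time, and the longer prefix always detects the other party.

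**Lemma 9** *For all positive integers $r$ and $h$, there is a set $U$ of words with $|W|=r2^h$, $q<2^{3r+4h}$, $\text{A-dim}(U)\le1$ and $|S(U)|=2^{rh}$.*

**Proof** Let $V=\mathbb F_2^h$. By Lemma 17, there are invertible matrices $A_1,\dots,A_r$ such that
$$\forall\delta\in V\setminus\{0\},\quad\sum_{i=1}^r\nu_i(\delta)<3(r+h),\tag{4}$$
where $\nu_i(\delta)$ is the position of the first nonzero coordinate of $A_i\delta$.

Let $W=[r]\times V$. With each $z\in V^r$ we associate a word $u_z$. If $z_j=a$, then $u_z(j,a)=0$. Otherwise, the letter $u_z(j,a)$ consists of

- the difference $\delta=z_j-a$;
- for each $i\ne j$, the first $\nu_i(\delta)$ coordinates of $A_jz_i$.

By (4), fewer than $2^h2^{3(r+h)}$ nonzero letters occur at a given coordinate. We number them from 1, separately at each coordinate. The zeros of $u_z$ determine $z$, so there are $2^{rh}$ supports.

Suppose that two coordinates $(j,a)$ and $(i,a')$ are anchor-shattered, with letters $\lambda$ and $\lambda'$. Some word vanishes on both, hence $i\ne j$. Let $\delta$ and $\delta'$ be the differences recorded in $\lambda$ and $\lambda'$. By symmetry, we may assume $\nu_j(\delta')\le\nu_i(\delta)$.

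Let $u_z$ realize the pattern $(\lambda,\lambda')$ and $u_{\tilde z}$ the pattern $(\lambda,0)$. Then $z_i=a'+\delta'$ and $\tilde z_i=a'$. Both words carry $\lambda$ at $(j,a)$, so $A_jz_i$ and $A_j\tilde z_i$ agree on their first $\nu_i(\delta)$ coordinates. But their difference $A_j\delta'$ is nonzero at position $\nu_j(\delta')\le\nu_i(\delta)$, a contradiction. ■

### 4.2 Lower Bound on the Covering Numbers

**Theorem 10** *Let $r$ and $h$ be positive integers with $dr2^h\le n$ and $2^{3r+4h}\le Q$. Then $\log_2\Pi(n,Q,d)\ge drh$. In particular, for $n\ge d$,*
$$\log_2\Pi(n,Q,d)\ge d\left\lfloor\frac17\log_2\min\Big(Q,\frac nd\Big)\right\rfloor^2.$$

**Proof** Apply Lemma 7 to $U^d$, where $U$ is given by Lemma 9, and use (3). For the second assertion, take $r$ and $h$ both equal to the displayed integer part. If it is zero, there is nothing to prove. ■

Together with (2), this determines the worst-case metric entropy in this regime.

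**Corollary 11** *Fix $\alpha\in(0,1)$ and $M/\varepsilon\ge4$. There are constants $c,C>0$ such that, if $Q$ is large enough and $Q^\alpha\le n/d\le n\le Q^{1/\alpha}$, then*
$$c\,d\log n\log Q\le\log\Pi(n,Q,d)\le C\,d\log n\log Q.$$

### 4.3 Discussion

Theorem 10 excludes every entropy bound of the form $Cd\log^{\beta}(nQM/\varepsilon)$ with $\beta<2$, whatever the scale at which $d$ is measured. The theorem of Rudelson and Vershynin therefore has no such analogue for the margin Natarajan dimension.

The known quasi-polynomial examples for partial concept classes (Alon et al., 2021) leave some values undefined. Filling these in may create a large dimension at smaller scales. Here all values are defined and all scales are controlled.

## 5. A Polynomial Bound Whose Degree Does Not Depend on $Q$

Corollary 11 suggests that $\kappa(Q,d)$ is of order $d\log Q$. A bi-class lemma applied to $\Delta^*\mathcal G$ cannot give less: with $h=1$, the functions $\Delta^*g_Q$ of Theorem 10 fat-shatter $dr$ points, and $r$ may be of order $\log Q$. We now show that this behaviour is transient.

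### 5.1 Main Combinatorial Result

We first need a crude bound on the VC dimension of the supports. Let $q\ge2$ and $\text{A-dim}(U)\le d$. Suppose that $S(U)$ shatters a set $A$ of size $p\ge d$ in the ordinary sense. Apply Lemma 7 to the projection of $U$ on $A$, and then (2) with $Q=q+1$, $n=p$ and $\varepsilon=M/4$. This gives
$$p\le3d\log_2^2\big(144p(q+1)^3\big).$$
Let $D=D(q,d)$ be the largest integer $p$ satisfying this inequality. Then $D\ge d$, $D=O(d\log^2(dq))$, and $S(U)$ has VC dimension at most $D$. We set
$$K_0(q,d)=(D+1)\,2^{(D(q+1))^{d+1}}.$$

The next proof starts from the monomial basis of the algebraic approach to Sauer's lemma (Frankl and Pach, 1983; Anstee et al., 2002). It sorts the monomials by type, as one does with indiscernible tuples in model theory. Lemma 5 is then applied with the roles exchanged: the *points* of $W$ act as categories. The exponent $2d$ comes from this exchange.

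**Lemma 12** *Let $q\ge2$ and $U\subset\{0,\dots,q\}^W$, with $|W|=N\ge1$ and $\text{A-dim}(U)\le d$. Then*
$$|S(U)|\le K_0(q,d)\,\mathrm{Nat}(D,N,d)\le K_0(q,d)\,D^dN^{2d}.$$

**Proof** Identify $W$ with $[N]$. For $A\subset W$, let $\chi_A(s)=\prod_{w\in A}s_w$. Lemma 18 provides a family $\mathcal K$ of $|S(U)|$ subsets of $W$, closed under taking subsets, such that the functions $(\chi_A)_{A\in\mathcal K}$ are linearly independent on $S(U)$. Its members are shattered by $S(U)$, so they have size at most $D$.

The *trace* of a tuple $c=(c_i)_{i\in I}$ of elements of $W$ is the set
$$\mathrm{Tr}(c)=\{(u(c_i))_{i\in I}:u\in U\}.$$
Write each member of $\mathcal K$ as an increasing tuple $(w_1,\dots,w_p)$. Its *type* consists of $p$ and of the traces of the subtuples $(w_i)_{i\in I}$, for all $I\subset[p]$ with $|I|=d+1$. There are at most $D^{d+1}$ such sets $I$, and each trace is a subset of a set of size $(q+1)^{d+1}$. Hence there are at most $K_0(q,d)$ types.

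Let $H\subset[N]^p$ be the set of tuples of $\mathcal K$ of one given type. By Lemma 5, it suffices to prove that $H$ has Natarajan dimension at most $d$. Suppose on the contrary that, for some $I$ of size $d+1$, the projection of $H$ on $I$ contains
$$B=\prod_{i\in I}\{a_i,b_i\},\qquad a_i\ne b_i.$$

Each $c\in B$ is a subtuple of a member of $H$. It is therefore strictly increasing, and its set of entries $R(c)$ belongs to $\mathcal K$. An increasing tuple is determined by its set of entries, so the $2^{d+1}$ sets $R(c)$ are distinct. By linear independence, the function
$$s\mapsto\prod_{i\in I}(s_{a_i}-s_{b_i})=\sum_{c\in B}\pm\chi_{R(c)}(s)$$
does not vanish identically on $S(U)$. Thus there is a single word $u\in U$ such that, for every $i\in I$, exactly one of $u(a_i)$ and $u(b_i)$ is zero. Call the other letter $\lambda_i$.

As $c$ ranges over $B$, the vector $(u(c_i))_{i\in I}$ ranges over the whole of $\prod_{i\in I}\{0,\lambda_i\}$, and it belongs to $\mathrm{Tr}(c)$. But $\mathrm{Tr}(c)$ is the same for all $c\in B$, because the members of $H$ have the same type. This common trace therefore contains $\prod_{i\in I}\{0,\lambda_i\}$. Each $R(c)$ is then an anchor-shattered set of size $d+1$, a contradiction. ■

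### 5.2 Generalized Sauer-Shelah Lemma

In the following statement, the dimension only has to be bounded at one scale.

**Theorem 13** *Let $\mathcal G$ be a class of functions from $\mathcal X$ into $[-M,M]^Q$, let $\varepsilon\in(0,M]$ and $n\ge1$. If $\text{N-dim}(\Delta\mathcal G,\varepsilon/(16n))\le d$, then*
$$\mathcal N(\varepsilon,\Delta^*\mathcal G,n)\le2K_0\,\mathrm{Nat}\Big(D,\Big\lfloor\frac{3nQM}{\varepsilon}\Big\rfloor,d\Big)\le K(Q,d)\Big(\frac{nM}{\varepsilon}\Big)^{2d},$$
*where $D=D(Q,d)$, $K_0=K_0(Q,d)$ and $K(Q,d)=2K_0D^d(3Q)^{2d}$.*

**Proof** Fix $x^n$. Let $\mathcal G_1\subset\mathcal G$ be a nonempty finite set whose images under $\Delta^*$ are pairwise at distance at least $\varepsilon$. A maximal $\varepsilon$-separated set provides a cover, so it suffices to bound $|\mathcal G_1|$.

Let $\eta=\varepsilon/(16n)$. Consider the grid $\Gamma=\sigma+(\varepsilon/2)\mathbb Z$, with $\sigma$ uniform on $[0,\varepsilon/2)$. For each $g$, the set
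$$V_g=\{0\}\cup\{g_k^+(x_i):i\in[n],\,k\in[Q]\}$$
has at most $n+1$ elements. A given real number is at distance less than $\eta$ from $\Gamma$ with probability $1/(4n)$. Hence $V_g$ is at distance at least $\eta$ from $\Gamma$ with probability at least $1/2$. Fix $\sigma$ such that this holds for all $g$ in a subset $\mathcal G_0$ of $\mathcal G_1$ with $|\mathcal G_0|\ge|\mathcal G_1|/2$. Let
$$W=\{x_1,\dots,x_n\}\times[Q]\times\big(\Gamma\cap(0,M]\big),$$
so that $1\le|W|\le3nQM/\varepsilon$.

Since $0\in V_g$, all thresholds in $W$ are at least $\eta$. For $g\in\mathcal G_0$, each $\Delta g_k(x_i)$ is either negative or in $V_g$, so it is at distance at least $\eta$ from every threshold. By Lemma 8, the words $u_g|_W$, $g\in\mathcal G_0$, have anchored dimension at most $d$.

Let $g$ and $g'$ be distinct members of $\mathcal G_0$. By (1), after exchanging them if necessary, $g_k^+(x_i)-g_k'^{+}(x_i)\ge\varepsilon/2$ for some $i$ and $k$. The closed interval between these two values contains a point $t\in\Gamma$, which is not one of its endpoints. Then $(x_i,k,t)\in W$, and $u_g$ vanishes there while $u_{g'}$ does not. The words thus have $|\mathcal G_0|$ distinct supports, and Lemma 12 with $q=Q$ concludes the proof. ■

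The sampling argument of Dudley (1978) gives a version free of $n$. We assume here that the functions are measurable.

**Corollary 14** *Let $\text{N-dim}(\Delta\mathcal G)\le d$, let $\varepsilon\in(0,M]$, and let $P$ be a probability measure on $\mathcal X$. Every subset of $\Delta^*\mathcal G$ that is $\varepsilon$-separated for the pseudo-metric $\int\|f-f'\|_\infty\,dP$ has size at most*
$$K'(Q,d)\Big(\frac M\varepsilon\ln\frac{2M}\varepsilon\Big)^{2d},$$
*where $K'$ depends only on $Q$ and $d$.*

**Proof** Consider $m\ge2$ separated functions. Draw $N=\lceil2(QM/\varepsilon)\ln m\rceil$ independent triples from the product of $P$ and the uniform distributions on $[Q]$ and $(0,M)$. By (1), one triple distinguishes the supports of two given words with probability at least $\varepsilon/(QM)$. All $m$ supports are thus distinct with probability at least $1-\binom m2m^{-2}>0$.

Almost surely, no triple $(x,k,t)$ satisfies $t=\Delta g_k(x)$ for one of the $m$ functions, so Lemma 8 applies with some $\eta>0$. Lemma 12 gives $m\le K_0D^dN^{2d}$. Therefore $y=m^{1/(2d)}$ satisfies $y\le C(M/\varepsilon)\ln y$, with $C$ depending only on $Q$ and $d$. Solving for $y$ gives the result. ■

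### 5.3 Discussion

The dependence on $Q$ has moved from the degree to the coefficient, and it cannot be polynomial there. Theorem 10 with $n=Q$ shows that any admissible value of $K(Q,1)$ is at least $Q^{c\log Q}$ for large $Q$. The same holds for $K'(Q,1)$, since the functions of Theorem 10 are $M/(2n)$-separated under the uniform measure on their domain.

## 6. The Degree Exceeds the Dimension

The use of Natarajan's lemma with points as categories might look like an artifact of the proof. This section shows that, for $d=1$, it can be reversed.

### 6.1 Converse of the Main Combinatorial Result

**Lemma 15** *Let $p\ge2$ and let $H\subset[N]^p$ be nonempty, of Natarajan dimension at most 1. There is a set $U$ of words with $|W|=pN$, $q=2^{p-1}$, $\text{A-dim}(U)\le1$ and $|S(U)|=|H|$.*

**Proof** Let $H_{ji}=\{(z_j,z_i):z\in H\}$ and $W=[p]\times[N]$. For $z\in H$, set $u_z(j,a)=0$ if $z_j=a$. Otherwise, let the letter $u_z(j,a)$ be the set
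$$\{i\ne j:(a,z_i)\in H_{ji}\},$$
the subsets of $[p]\setminus\{j\}$ being numbered from 1 to $2^{p-1}$. The zeros of $u_z$ determine $z$.

Suppose that $(j,a)$ and $(i,a')$ are anchor-shattered, with letters $\lambda$ and $\lambda'$. The pattern $(0,0)$ shows that $i\ne j$ and $(a,a')\in H_{ji}$. A word with pattern $(\lambda,0)$ comes from an element of $H$ whose $i$-th coordinate is $a'$, hence $i\in\lambda$. Likewise, $j\in\lambda'$.

Let $u_z$ realize $(\lambda,\lambda')$. Then $z_j\ne a$, $z_i\ne a'$, and both $(a,z_i)$ and $(z_j,a')$ belong to $H_{ji}$. Thus $\{a,z_j\}\times\{a',z_i\}\subset H_{ji}$, which contradicts the hypothesis on $H$. ■

### 6.2 Bounds on the Degree

Define
$$\theta(p,d)=\limsup_{N\to\infty}\frac{\ln\mathrm{Nat}(p,N,d)}{\ln N},\qquad\theta_d=\sup_p\theta(p,d).$$
The growth of $\mathrm{Nat}(p,N,d)$ in $N$ is the problem studied by Fischer and Matoušek (2001). Natarajan dimension at most 1 means that each bipartite graph $H_{ji}$ has no cycle of length four.

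The point-line incidences of finite projective planes give $\theta(2,1)\ge3/2$. For infinitely many $N$, Coulter et al. (2018) constructed tripartite graphs with $N$ vertices in each part, no four-cycle between any two parts, and at least $(1-o(1))N^{5/3}$ triangles. Taking for $H$ the set of triangles gives $\theta(3,1)\ge5/3$.

**Theorem 16** *For every $d\ge1$,*
$$\frac32d\le\kappa(Q,d)\le2d\quad(Q\ge3),\qquad\frac53d\le\kappa(Q,d)\le2d\quad(Q\ge5).$$
*Moreover, $d\,\theta_1\le\sup_Q\kappa(Q,d)\le\theta_d$. In particular, $\sup_Q\kappa(Q,1)=\theta_1$.*

**Proof** Theorem 13 and Lemma 5 give $\kappa(Q,d)\le\theta(D,d)\le\theta_d\le2d$. For $p\ge2$ and $Q\ge2^{p-1}+1$, Lemma 15, (3) and Lemma 7 give
$$\Pi(dpN,Q,d)\ge\mathrm{Nat}(p,N,1)^d.$$
Hence $\kappa(Q,d)\ge d\,\theta(p,1)$. It remains to take $p=2$, then $p=3$, and then the supremum over $p$. ■

## 7. Conclusions and Open Problems

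The passage from $\Delta$ to $\Delta^*$ has a cost that no choice of scale removes. With many categories, $\log n$ and $\log Q$ multiply, and the original generalized Sauer-Shelah lemma has the right order. With a fixed number of categories, the degree jumps from $d$ in the bi-class case to at least $3d/2$ for $Q=3$, and never exceeds $2d$.

Three questions are not settled here. The first is the exact value of the degree; for $d=1$, its supremum over $Q$ is the Fischer-Matoušek exponent $\theta_1$, which we have not determined. The second is the location of the transition between the two regimes. For $d=1$, the ratio $\ln\Pi/\ln n$ is of order $\log Q$ at $n=Q$, and Theorem 13 only brings it below 3 when $\log n$ exceeds a multiple of $Q^2\log^4Q$. The third is whether the degree remains independent of $Q$ when the dimension is bounded only at a scale proportional to $\varepsilon$, in place of $\varepsilon/(16n)$.

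## Appendix A. Technical Lemmas

**Lemma 17** *For all positive integers $r$ and $h$, there are invertible $h\times h$ matrices $A_1,\dots,A_r$ over $\mathbb F_2$ satisfying (4).*

**Proof** Draw the matrices independently and uniformly among the invertible ones, and fix $\delta\ne0$. The vectors $A_i\delta$ are independent and uniform on $\mathbb F_2^h\setminus\{0\}$. For $0\le t\le h$,
$$\mathbb P(\nu_i(\delta)>t)=\frac{2^{h-t}-1}{2^h-1}\le2^{-t}.$$
Thus $\nu_i(\delta)$ is stochastically dominated by a geometric variable of parameter $1/2$, and $\mathbb E\,(4/3)^{\nu_i(\delta)}\le\sum_{t\ge1}(2/3)^t=2$. By Markov's inequality,
$$\mathbb P\Big(\sum_i\nu_i(\delta)\ge3(r+h)\Big)\le2^r\Big(\frac{27}{64}\Big)^{r+h}<2^{-h}.$$
A union bound over $\delta$ concludes the proof. ■

The next lemma is classical (see Anstee et al., 2002). We include its proof for completeness.

**Lemma 18** *Let $S\subset\{0,1\}^N$ be nonempty. There is a family $\mathcal K$ of subsets of $[N]$, closed under taking subsets, such that $(\chi_A)_{A\in\mathcal K}$ is a basis of $\mathbb R^S$ and every member of $\mathcal K$ is shattered by $S$.*

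**Proof** Let $\omega(A)=\sum_{w\in A}2^w$. Put $A$ in $\mathcal K$ if, on $S$, the function $\chi_A$ is not a linear combination of the $\chi_B$ with $\omega(B)<\omega(A)$. The monomials span $\mathbb R^S$, so those selected form a basis.

Let $B\subset A$ with $B\notin\mathcal K$. Multiply the relation expressing $\chi_B$ by $\chi_{A\setminus B}$. This expresses $\chi_A$ through the functions $\chi_{B'\cup(A\setminus B)}$ with $\omega(B')<\omega(B)$. These sets have weight less than $\omega(A)$, so $A\notin\mathcal K$.

Finally, suppose that a pattern $\tau\in\{0,1\}^A$ is missing from the projection of $S$ on $A$. Then $\prod_{\tau_w=1}s_w\prod_{\tau_w=0}(1-s_w)$ vanishes on $S$. Expanding the product expresses $\chi_A$ through monomials of proper subsets of $A$, so $A\notin\mathcal K$. ■

## References

S. Aiyer, Y. Mansour, S. Moran, H. Shao, and T. Waknine. Scale-sensitive shattering: Learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.

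N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44(4):615–631, 1997.

N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *Proceedings of FOCS*, pages 658–671, 2021.

R.P. Anstee, L. Rónyai, and A. Sali. Shattering news. *Graphs and Combinatorics*, 18:59–73, 2002.

M. Anthony and P.L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

R.S. Coulter, R.W. Matthews, and C. Timmons. Planar polynomials and an extremal problem of Fischer and Matoušek. *Journal of Combinatorial Theory, Series B*, 128:96–103, 2018.

R.M. Dudley. Central limit theorems for empirical measures. *The Annals of Probability*, 6(6):899–929, 1978.

P. Fischer and J. Matoušek. A lower bound for families of Natarajan dimension $d$. *Journal of Combinatorial Theory, Series A*, 95:189–195, 2001.

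P. Frankl and J. Pach. On the number of sets in a null $t$-design. *European Journal of Combinatorics*, 4:21–23, 1983.

Y. Guermeur. VC theory of large margin multi-category classifiers. *Journal of Machine Learning Research*, 8:2551–2594, 2007.

Y. Guermeur. $L_p$-norm Sauer-Shelah lemma for margin multi-category classifiers. *Journal of Computer and System Sciences*, 89:450–473, 2017.

Y. Guermeur. Combinatorial and structural results for $\gamma$-$\Psi$-dimensions. arXiv:1809.07310, version of 2020.

D. Haussler and P.M. Long. A generalization of Sauer's lemma. *Journal of Combinatorial Theory, Series A*, 71(2):219–240, 1995.

K. Musayeva, F. Lauer, and Y. Guermeur. Rademacher complexity and generalization performance of multi-category margin classifiers. *Neurocomputing*, 342:6–15, 2019.

B.K. Natarajan. On learning sets and functions. *Machine Learning*, 4(1):67–97, 1989.

C. Pabbaraju. Optimal unambiguous DNFs and Alon-Saks-Seymour. arXiv:2608.02533, 2026.

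M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Annals of Mathematics*, 164(2):603–648, 2006.
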